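\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bD}{\mathbb{D}}

\begin{document}

\title{Weak Cell-to-Cell Variability Cannot Quench Finite Mode Turing
Instability in Large Biomolecular Communication Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical cells that exchange a single diffusible molecule can lose
spatial uniformity through a finite mode Turing instability, which is
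always oscillatory. Real cells differ, and detuning is known to suppress
oscillations. This paper analyzes the linearized network on a box with
no-flux boundary when cell types are assigned to positions in an
arbitrary measurable way. Suppose that the root locus of the harmonic
mean of the cells' transfer functions has its rightmost point at a
nonzero finite spatial mode, to the right of the poles of the internal
circuits. We prove that the growth rate of the population is at least
that of this root locus minus $C(\eta^{4/3}+1/L)$, provided that the
heterogeneity $\eta$ is small and the shortest side $L$ is large. The
constant $C$ does not depend on the size or on the arrangement, and
$\eta$ is small both for similar cells and for fine mixtures of very
different cells. The exponent $4/3$ is optimal in one space dimension,
and the bound can fail when the dominant mode is the uniform one. Near a
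nondegenerate threshold we determine the robust instability radius of
large populations up to a second-order error. We also show that, for
stable internal circuits, all populations are uniformly stable exactly
when all mixtures of two cell types pass the root locus test.
\end{abstract}

\section{Introduction}

A goal of synthetic biology is to make a population of cells organize
itself in space. Turing's mechanism \cite{Turing} does this by
diffusion, but an engineered population often has only one diffusible
signal \cite{Hsia}. Hori, Miyazako, Kumagai and Hara \cite{Hori} analyzed
such networks through the root locus of a single cell. They introduced
finite mode Turing instability and proved that it needs three molecular
species and that its dominant poles are complex. Their cells are
identical. They left robustness to cell-to-cell variability and
parameter uncertainty as an open issue for implementation.

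There are two reasons to doubt that the instability is robust. The first
is physical. Variability detunes the cells, and detuned oscillators can
damp each other to rest \cite{Mirollo}. The second is mathematical. On a
domain of size $L$, the eigenvalues fill the root locus with gaps of
order at most $1/L$. Perturbation arguments that isolate a group of
unstable eigenvalues therefore tolerate only variability that vanishes
as $L$ grows. No soft argument replaces them, since the spectrum of a
non-normal operator is not lower semicontinuous in general \cite{Kato}.

Heterogeneous Turing systems with two diffusers have been studied by
WKBJ asymptotics for slowly varying coefficients \cite{Krause} and by
numerical continuation \cite{Vandenberg}. In control theory, the size of
the smallest stabilizing perturbation is called the robust instability
radius \cite{HaraAut}, and it has recently been analyzed for networks of
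finitely many uncertain agents \cite{Hara26}. We know of no result on
oscillatory Turing instability that allows an arbitrary arrangement of
cells and is uniform in the size of the population.

This paper gives such a result for the linearized network on a box. Our
main theorem (Theorem~\ref{main}) assumes a nonzero finite dominant mode,
small heterogeneity $\eta$ and large $L$. It states that no arrangement
lowers the growth rate below that of the well-mixed population by more
than $C(\eta^{4/3}+1/L)$. For cells close to a nondegenerate nominal
circuit, this means that the population grows at least as fast as the
\emph{average} of its monocultures, up to an error of higher order than
the variability (Theorem~\ref{similar}). Thus detuning has no damping
effect at first order. The reason is that the root locus is vertical at
its rightmost point, so that detuning slides eigenvalues along it. In one
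dimension the exponent $4/3$ is attained up to a logarithm
(Theorem~\ref{sharp}). If the uniform mode is dominant, detuning can damp
at first order (Proposition~\ref{zero}). We also give an exact test for
robust stability (Theorem~\ref{two}). All of these results concern the
onset of instability. We do not describe the nonlinear pattern that
follows.

The main proof counts eigenvalues through a perturbation determinant.
This method is due to Markus and Matsaev \cite{Markus}. Sj\"ostrand
\cite{Sjostrand} used it to show that the high eigenfrequencies of a
damped wave equation decay, on average, at the mean damping rate. Those
works fix the operator and let the frequency tend to infinity. Here the
frequency is fixed, the coefficients are rough and arbitrary, and the
error must be uniform in the volume and smaller than the perturbation.
The sufficiency part of Theorem~\ref{two} is a convex hull argument of
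the kind introduced in \cite{Lestas}.

Section~\ref{model} sets up the model, and Section~\ref{stab} treats
robust stability. Section~\ref{turing} contains the main theorem, its
consequences and its sharpness. Section~\ref{three} applies the results
to a three-component circuit, and Section~\ref{concl} concludes.

We write $c$ and $C$ for positive constants that may change from line to
line, and $a\asymp b$ for $cb\le a\le Cb$. The operator, Hilbert--Schmidt
and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and
$\|\cdot\|_{\rm tr}$. Eigenvalues are counted with algebraic
multiplicity.

\section{Modeling of Heterogeneous Populations}\label{model}

\subsection{Model description}

Cells occupy the box $\Omega=\prod_{\nu=1}^N[0,L_\nu]$, $N\ge1$, with
volume $|\Omega|$ and shortest side $L$. The concentrations
$\bm x(\xi,t)\in\mathbb R^n$ obey
\begin{equation}
\partial_t\bm x=f(\xi,\bm x)+D\nabla^2\bm x,\qquad
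D=\operatorname{diag}(0,\dots,0,\mu),\label{nonlin}
\end{equation}
with $\mu>0$ and the Neumann condition for the diffuser. This is the
model of \cite{Hori}, except that the kinetics depend on the cell.
Linearization at a steady state gives
\begin{equation}
\partial_t\bm x=A(\xi)\bm x+D\nabla^2\bm x,\quad
A=\begin{bmatrix}A_{\rm circ}&\bm a_{\rm cd}\\
\bm a_{\rm dc}&a_{\rm diff}\end{bmatrix},\label{lin}
\end{equation}
where $A_{\rm circ}$ describes the $n-1$ internal species.

Let $\cU$ be a compact set of real $n\times n$ matrices, called
\emph{cell types}. A \emph{population} is a box together with any
measurable map $A:\Omega\to\cU$. Its \emph{composition} $p$ is the
distribution of $A(\xi)$ for $\xi$ uniform in $\Omega$. Let $\gamma$ be
the largest real part of an eigenvalue of $A_{\rm circ}$ over $\cU$. We
work in the half plane $\Re s>\gamma$.

\subsection{Control theoretic formulation}

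Let $h_A(s)=\bm e_n^T(sI-A)^{-1}\bm e_n$ be the transfer function of a
cell. We call its reciprocal
\[
Y_A(s)=s-a_{\rm diff}-\bm a_{\rm dc}(sI-A_{\rm circ})^{-1}\bm a_{\rm cd}
\]
the \emph{admittance}. Eliminating the internal species shows that the
spectrum of (\ref{lin}) in $\Re s>\gamma$ consists of isolated
eigenvalues of finite multiplicity. They are the points where
\begin{equation}
T(s)=-\mu\nabla^2+Y_{A(\xi)}(s)\label{T}
\end{equation}
has a kernel. The \emph{growth rate} $\sigma$ of the population is the
supremum of $\gamma$ and the real parts of these eigenvalues. The system
generates an analytic semigroup. Hence, if $\gamma<0$, it is
exponentially stable exactly when $\sigma<0$.

For a probability measure $q$ on $\cU$, define
\begin{align*}
Y_q&=\int Y_A\,dq(A),\\
\cR_q&=\{s:\ \Re s>\gamma,\ Y_q(s)\in(-\infty,0]\},
\end{align*}
and let $\sigma_q$ be the supremum of $\gamma$ and $\Re\cR_q$. Thus
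$\cR_q$ is the root locus of the harmonic mean $1/Y_q$ of the transfer
functions. For a monoculture of type $A$ we write $\cR_A$ and $\sigma_A$.
Since $Y_A(s)=s+O(1)$ on $\Re s\ge\gamma'$ for any $\gamma'>\gamma$, the
loci are uniformly bounded in such a half plane.

The deviation from the mean is $V(\xi,s)=Y_{A(\xi)}(s)-Y_p(s)$, which
has zero spatial average.

\begin{definition}\label{het}
The \emph{heterogeneity} of a population on a closed disc
$\bD\subset\{\Re s>\gamma\}$ is the least $\eta$ such that
\[
\Big|\int_\Omega V(\xi,s)\,v\,\bar w\,d\xi\Big|
\le\eta\,\|v\|_{H^1}\|w\|_{H^1}
\]
for all $s\in\bD$ and $v,w\in H^1(\Omega)$.
\end{definition}

Clearly $\eta\le\sup|V|$, so $\eta$ is small for similar cells. It is
also small for fine mixtures. Suppose that $\Omega$ is tiled by boxes of
diameter at most $a$, and that the average of $V$ on each has modulus at
most $\eta'$. The $L^1$ Poincar\'e inequality for $v\bar w$ on each box
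gives
\begin{equation}
\eta\le\eta'+Ca\sup|V|.\label{mix}
\end{equation}

Let $\lambda_k=\mu\sum_\nu(\pi k_\nu/L_\nu)^2$, $k\in\mathbb N_0^N$, be
the eigenvalues of $-\mu\nabla^2$, and let $\phi_k$ be the normalized
cosine eigenfunctions. The spatial modes do not decouple as they do for
identical cells, but finitely many of them determine the spectrum in
$\bD$.

\begin{lemma}\label{red}
Let $\Lambda=2\max_\bD|Y_p|+1$. There are $c,C$, depending only on
$\Lambda$ and $\mu$, such that the following holds if $\eta\le c$. The
eigenvalues of (\ref{lin}) inside $\bD$ are, with multiplicity, the zeros
of $\det(M_0(s)+E(s))$. Here
\[
M_0(s)=\operatorname{diag}\big(\lambda_k+Y_p(s)\big)_{\lambda_k\le\Lambda},
\]
$E$ is holomorphic, and the matrix $V_{kl}=\int V\phi_k\phi_l$ satisfies
\[
\|E\|\le C\eta,\qquad\|E-(V_{kl})\|\le C\eta^2 .
\]
\end{lemma}

The proof is in the Appendix.

\section{Robust Stability Analysis}\label{stab}

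We first locate all possible eigenvalues. No smallness is assumed in
this section. A \emph{binary mixture} is a probability measure on at
most two types.

\begin{theorem}\label{two}
Every eigenvalue with $\Re s>\gamma$ of every population lies on $\cR_q$
for some binary mixture $q$. Conversely, every point of such a locus is
a limit of eigenvalues of populations. Hence the supremum of $\sigma$
over all populations equals that of $\sigma_q$ over binary mixtures.
\end{theorem}

\begin{IEEEproof}
If $T(s)v=0$ and $\int|v|^2=1$, then
\[
\int Y_{A(\xi)}(s)|v|^2=-\mu\int|\nabla v|^2\le0 .
\]
So the convex hull of $\{Y_A(s):A\in\cU\}$ meets $(-\infty,0]$. Its
leftmost real point lies on its boundary. In the plane, such a point is a
convex combination of at most two values $Y_A(s)$.

Conversely, let $Y_q(s_1)=-\lambda\le0$. Choose a box with
$\lambda=\lambda_k$ for some $k$, and fill it with ever finer layers of
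the two types in the proportions $q$. By (\ref{mix}), $\eta\to0$ on a
disc around $s_1$. The determinant in Lemma~\ref{red} then converges
uniformly to $\det M_0$, which has an isolated zero at $s_1$. Hurwitz's
theorem gives eigenvalues that tend to $s_1$.
\end{IEEEproof}

\begin{algorithm}
Suppose $\gamma<0$. For $A,A'\in\cU$ and $t\in[0,1]$, draw the root locus
of $\big(t/h_A+(1-t)/h_{A'}\big)^{-1}$. All populations on all boxes are
exponentially stable with a common spectral margin if and only if all of
these loci stay in the open left half plane.
\end{algorithm}

The common margin follows because the union of the loci in
$\Re s\ge\gamma/2$ is compact. Theorem~\ref{two} says where eigenvalues
can be, but it does not say that a given population has any unstable
ones. This harder question is the subject of the next section.

\section{Conditions for Turing Instability in Heterogeneous Populations}
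\label{turing}

\subsection{Persistence of a finite dominant mode}

\begin{definition}
A composition $p$ has a \emph{finite dominant mode} at $s_*$ if
$s_*\in\cR_p$, $\Re s_*=\sigma_p$ and $\lambda_*:=-Y_p(s_*)>0$.
\end{definition}

A monoculture that is finite mode Turing unstable in the sense of
\cite[Definition~1]{Hori} has a finite dominant mode with $\sigma_p>0$.
At any finite dominant mode,
\begin{equation}
Y_p'(s_*)\in i\mathbb R\setminus\{0\}.\label{vert}
\end{equation}
Indeed, near $s_*$ the locus is the set $\{\Im Y_p=0\}$, so $\Im Y_p$
does not vanish on the right half of a small disc around $s_*$. The
leading term $c_0(s-s_*)^r$ of $Y_p(s)+\lambda_*$ allows this only if
$r=1$ and $c_0$ is imaginary. Hence the locus passes vertically through
$s_*$ with nonzero speed.

\begin{theorem}\label{main}
Consider a population whose composition $p$ has a finite dominant mode at
$s_*$. Let $\eta$ be its heterogeneity on a closed disc $\bD$ centered at
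$s_*$. There is a constant $C$ with the following properties.

(a) If $C(\eta^{4/3}+1/L)\le h\le1/C$, then at least
\[
\frac{|\Omega|\,h^{3/2}}{C(h+\eta)}
\]
eigenvalues satisfy $\Re s>\sigma_p-h$ and $|s-s_*|\le Ch^{1/3}$. In
particular, for small $\eta$ and large $L$,
\begin{equation}
\sigma\ \ge\ \sigma_p-C\big(\eta^{4/3}+1/L\big).\label{bound}
\end{equation}

(b) If $\eta+1/L\le1/C$, then some eigenvalue satisfies
$|s-s_*|\le C(\eta+1/L)$.

The constant depends only on $N$, $\mu$, the radius of $\bD$, an upper
bound for $|Y_p|$ on $\bD$, and lower bounds for $\lambda_*$ and
$|Y_p'(s_*)|$.
\end{theorem}

The unstable modes found in (a) are spatial patterns. Their diffuser
component $v$ satisfies
\[
\|(\mu\nabla^2+\lambda_*)v\|_{(H^1)'}\le C(h^{1/3}+\eta)\|v\|_{H^1},
\]
so it is concentrated near the wavenumber $\sqrt{\lambda_*/\mu}$.

\subsection{A trace formula and the proof of Theorem~\ref{main}}

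Take $\eta$ and $1/L$ small. Fix a concentric disc $\bD_1$, with at most a
quarter of the radius of $\bD$, such that $Y_p$ is bi-Lipschitz near
$\bD_1$ and $-\Re Y_p\in[2\lambda_*/3,3\lambda_*/2]$ there. Let
$s(\lambda)$ be the local solution of $Y_p(s)=-\lambda$. Write
$s=s_*+a+ib$ and $\rho(s)=|\Im Y_p(s)|$. By (\ref{vert}), after shrinking
$\bD_1$,
\begin{equation}
\rho(s)\ge c|a|-Cb^2,\label{rho}
\end{equation}
and on the locus
\begin{equation}
-Cb^2\le a\le0,\qquad|b|\asymp|\lambda-\lambda_*|.\label{locus}
\end{equation}
The wave vectors $(\pi k_\nu/L_\nu)_\nu$ form a lattice whose cells have
diameter $O(1/L)$. Comparing volumes gives
\begin{equation}
\#\{k:\lambda_k\in I\}\asymp|\Omega|\,|I|\label{weyl}
\end{equation}
for intervals $I\subset[\lambda_*/2,2\lambda_*]$ with $|I|\ge C/L$. The
matrices in Lemma~\ref{red} have size $m\le C|\Omega|$. Put
\[
u(s)=\log|\det(M_0+E)|-\log|\det M_0| .
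\]

\begin{lemma}\label{det}
Every eigenvalue in $\bD_1$ satisfies $\rho(s)\le C\eta$ and
$\Re s\le\sigma_p+C\eta$. Moreover, $\int_{\bD_1}|u|\le C|\Omega|$, and
\begin{equation}
|u(s)|\le C|\Omega|\Big(\frac{\eta^2}{\rho(s)}+\frac1L\Big)\label{ubound}
\end{equation}
at the points of $\bD_1$ where $\rho(s)\ge C(\eta+1/L)$.
\end{lemma}

The proof is in the Appendix. The point of (\ref{ubound}) is that it has
no term linear in $\eta$.

For a small $R>0$, use the coordinate $\zeta=(s-s_*)/R$ and the cutoff
\[
\chi(\zeta)=\chi_0(2\Re\zeta)\,\chi_0(R^{1/3}\Im\zeta).
\]
Here $\chi_0$ is smooth, takes values in $[0,1]$, equals $1$ on
$[-\frac12,\frac12]$ and is supported in $(-1,1)$. For a function
$\psi(\zeta)$, let $S(\psi)$ be the sum of $\chi\psi$ over the
eigenvalues of the population. Let $S_0(\psi)$ be the same sum over the
points $s(\lambda_k)$.

\begin{lemma}\label{trace}
Let $\psi$ be harmonic in $|\Re\zeta|<3/4$ with
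$|\psi|\le Ke^{-|\Im\zeta|}$. If $C(\eta+1/L)\le R\le1/C$, then
\[
|S(\psi)-S_0(\psi)|\le CK|\Omega|\Big(\frac{\eta^2}R+\frac1L+R^2\Big).
\]
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{red},
\[
S(\psi)-S_0(\psi)=\frac1{2\pi}\int u\,\Delta_s(\chi\psi)\,da\,db .
\]
Since $\psi$ is harmonic, interior gradient estimates give
$|\Delta_s(\chi\psi)|\le CKR^{-2}e^{-|b|/R}$. This Laplacian vanishes
outside two sets.

On the first set, $R/4\le|a|\le R/2$ and $|b|\le R^{2/3}$. There
$\rho\ge cR$ by (\ref{rho}), so (\ref{ubound}) applies. The integral of
$|\Delta_s(\chi\psi)|$ is at most $CK$, and the contribution is at most
$CK|\Omega|(\eta^2/R+1/L)$.

On the second set, $|b|\ge R^{2/3}/2$. This set may contain eigenvalues,
but on it $R^{-2}e^{-|b|/R}\le CR^2$. By the $L^1$ bound on $u$, its
contribution is at most $CK|\Omega|R^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
(a) Take $R=\kappa\sqrt h$, where the small constant $\kappa$ is fixed
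below. For $h$ in the stated range with $C$ large, Lemma~\ref{trace}
applies and $h\le R/4$. Use the test function
\[
\psi=\Re\tan\Big(\zeta+\frac hR\Big)
=\frac{\sin\frac{2(a+h)}R}{\cos\frac{2(a+h)}R+\cosh\frac{2b}R}.
\]
On the support of $\chi$ we have
\begin{equation}
\psi=(a+h)\,w,\qquad w\asymp R^{-1}e^{-2|b|/R}.\label{psi}
\end{equation}
In particular, $\psi>0$ exactly when $\Re s>\sigma_p-h$.

By (\ref{locus}) and (\ref{weyl}), the sum of $\chi w$ over the points
$s(\lambda_k)$ is at least $c|\Omega|$, while the sum of $\chi|a|w$ is at
most $C|\Omega|R^2$. Lemma~\ref{trace} therefore gives
\[
S(\psi)\ge|\Omega|\Big(ch-CR^2-\frac{C\eta^2}R-\frac CL\Big).
\]
Fix $\kappa$ so that $CR^2\le ch/4$. The last two terms together are at
most $ch/4$ once $h$ exceeds a large multiple of $\eta^{4/3}+1/L$. Hence
$S(\psi)\ge c|\Omega|h/2$.

Only eigenvalues with $\Re s>\sigma_p-h$ and $|s-s_*|\le CR^{2/3}$
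contribute positively. By (\ref{psi}) and Lemma~\ref{det}, each
contributes at most $C(h+\eta)/R$. This gives the count.

(b) Take $R=C_1(\eta+1/L)$, $\psi_1=\Re\sec\zeta$ and
$\psi_2=\Re\sec^2\zeta$. For $|\Re\zeta|\le1/2$ we have
$|\arg\cos\zeta|\le1/2$, so $\psi_r\asymp e^{-r|\Im\zeta|}$ for $r=1,2$.
By (\ref{weyl}), $S_0(\psi_r)\asymp|\Omega|R$. If $C_1$ is large and $R$
is small, Lemma~\ref{trace} gives $S(\psi_r)\asymp|\Omega|R$ as well.
If no eigenvalue had $|\zeta|\le K$, we would have
$S(\psi_2)\le Ce^{-K}S(\psi_1)$. This is false for a large constant $K$.
\end{IEEEproof}

\subsection{Populations of similar cells}

We now express the bounds through the growth rates of monocultures.

\begin{assumption}\label{nom}
The nominal type $A_0$, with admittance $Y_0$ and growth rate $\sigma_0$,
has a finite dominant mode at $s_0$, with $\lambda_0=-Y_0(s_0)$. The only
rightmost points of its locus are $s_0$ and $\bar s_0$, and
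$\Re s''(\lambda_0)<0$.
\end{assumption}

\begin{theorem}\label{similar}
Suppose Assumption~\ref{nom} holds and $\|A-A_0\|\le\delta$ for all
$A\in\cU$. If $\delta+1/L\le c$, then every population satisfies
\begin{gather}
\sigma\ge\frac1{|\Omega|}\int_\Omega\sigma_{A(\xi)}\,d\xi
-C\big(\delta^{4/3}+1/L\big),\label{avg}\\
\min_{\cU}\sigma_A-C\big(\delta^2+L^{-2}\big)\le\sigma
\le\max_{\cU}\sigma_A+C\delta^2.\label{minmax}
\end{gather}
The constants depend only on $N$, $\mu$ and $A_0$, locally uniformly in
$A_0$.
\end{theorem}

\begin{IEEEproof}
For every $q$ on $\cU$ we have $Y_q-Y_0=O(\delta)$, uniformly on a half
plane that contains $s_0$ in its interior. By compactness, the rightmost
points of $\cR_q$ are near $s_0$ and $\bar s_0$. The implicit function
theorem shows that there is exactly one near $s_0$, say $s_q$. It depends
smoothly on $Y_q$, viewed as a bounded holomorphic function on a disc
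around $s_0$. So $s_q=s_0+O(\delta)$, and $\sigma_q$ is an affine
function of $Y_q$ up to $O(\delta^2)$. Consequently
\begin{equation}
\sigma_q=\int\sigma_A\,dq(A)+O(\delta^2).\label{affine}
\end{equation}
Since $\eta\le C\delta$, (\ref{avg}) follows from (\ref{bound}). The upper
bound in (\ref{minmax}) follows from Theorem~\ref{two}.

For the lower bound, Theorem~\ref{main}(b) gives an eigenvalue $s$ with
$|s-s_0|\le C(\delta+1/L)$. By Theorem~\ref{two}, it lies on some
$\cR_q$. That curve is vertical at $s_q$ and has bounded curvature, so
$\Re s\ge\sigma_q-C(\delta+1/L)^2$. Now apply (\ref{affine}).
\end{IEEEproof}

Let $\mathcal B$ be a compact convex set of matrices that contains $0$.
Define the \emph{robust instability radius} $\varrho(A)$ as the infimum of
the $\delta$ for which exponentially stable populations with types in
$A+\delta\mathcal B$ exist for arbitrarily large $L$. Put
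\[
\beta(A)=\max_{B\in\mathcal B}\Big(-\frac d{dt}\sigma_{A+tB}\Big|_{t=0}\Big).
\]

\begin{corollary}\label{radius}
Suppose Assumption~\ref{nom} holds with $\sigma_0=0$ and $\beta(A_0)>0$.
For $A$ near $A_0$ with $\sigma_A=\varepsilon>0$,
\[
\varrho(A)=\varepsilon/\beta(A)+O(\varepsilon^2).
\]
\end{corollary}

\begin{IEEEproof}
The least growth rate of a monoculture in $A+\delta\mathcal B$ is
$\varepsilon-\beta(A)\delta+O(\delta^2)$. If it is negative, that
monoculture is stable on every box. If it exceeds $2C\delta^2$, then
(\ref{minmax}), with $A$ as the nominal type, shows that all large
populations are unstable.
\end{IEEEproof}

Thus, to leading order, the freedom to perturb every cell separately does
not help to stabilize the network. The next corollary returns to the
nonlinear model, in which variability also moves the steady state.

\begin{corollary}
Let $f_0$ be of class $C^2$ with $f_0(\bar{\bm x})=0$. Suppose that its
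Jacobian $A_0$ at $\bar{\bm x}$ and the block $A_{\rm circ}$ of $A_0$ are
Hurwitz, and that Assumption~\ref{nom} holds with $\sigma_0>0$. There is
$c>0$ with the following property. Let $f$ be measurable in $\xi$, with
$\|f(\xi,\cdot)-f_0\|_{C^2}\le\delta$ on a fixed neighborhood of
$\bar{\bm x}$, and let $\delta+1/L\le c$. Then (\ref{nonlin}) has a
unique steady state uniformly close to $\bar{\bm x}$, and its
linearization has at least $c|\Omega|$ eigenvalues with positive real
part.
\end{corollary}

\begin{IEEEproof}
We have $Y_0(0)=\det(-A_0)/\det(-A_{\rm circ})>0$. Eliminating the
internal species and using the maximum principle, we see that
$A_0+D\nabla^2$ has an inverse on $L^\infty$ whose norm is bounded
independently of $\Omega$. The contraction principle gives a locally
unique steady state $\bar{\bm x}+O(\delta)$. Its Jacobians are
$A_0+O(\delta)$. Apply Theorem~\ref{main}(a) with a small fixed
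$h<\sigma_0/2$.
\end{IEEEproof}

\subsection{Sharpness}

Let $A(\xi)=A_0+W(\xi)B$, where $W$ is real and $B$ is nonzero only in
its last row. This models variability in the production and degradation
of the diffuser. The admittance is then
\begin{equation}
Y_{A(\xi)}(s)=Y_0(s)+W(\xi)g(s)\label{family}
\end{equation}
for a rational function $g$. If $W$ has zero mean, then $Y_p=Y_0$ and
$\sigma_p=\sigma_0$.

\begin{theorem}\label{sharp}
Let $N=1$, and suppose Assumption~\ref{nom} holds.

(a) Suppose $\Im\big(g(s_0)^2\big)\ne0$. For every small $\delta$ there
are arbitrarily long intervals, and functions $W$ on them with zero mean
and $|W|\le\delta$, such that
\[
\sigma\le\sigma_0-c\,\delta^{4/3}/|\log\delta| .
\]

(b) Suppose only $a_{\rm diff}$ varies, so that $g=-1$. Then
$\sigma_A=\sigma_0$ for all types with $|W|\le\delta$ small, but there are
arbitrarily long populations with $\sigma\le\sigma_0-c\delta^2$.
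\end{theorem}

So the exponent $4/3$ in (\ref{bound}) and (\ref{avg}), and the exponent
$2$ in the lower bound of (\ref{minmax}), cannot be increased for $N=1$.
The proof is in the Appendix. The arrangement in (a) is a superposition
of many weak Bragg gratings, all slightly detuned from the dominant
wavenumber.

The hypothesis of a finite mode is essential. For a uniform oscillation,
a pure change of frequency from cell to cell damps at first order.

\begin{proposition}\label{zero}
Suppose that the only rightmost points of $\cR_{A_0}$ are $s_0$ and
$\bar s_0$, with $Y_0(s_0)=0$ and $\Re Y_0'(s_0)>0$. Suppose that
$g(s_0)/Y_0'(s_0)$ is imaginary and nonzero. Let
$W=\delta\cos(\sqrt\delta\,\xi_1)$, with $L_1$ a multiple of
$\pi/\sqrt\delta$. Then $\sigma\le\sigma_0-c\delta$ for all small
$\delta$, in every dimension.
\end{proposition}

The proof is in the Appendix.

\section{Application to Three-Component Circuits}\label{three}

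Consider the cascade
\[
A_0=\begin{bmatrix}1&-4&0\\4&-2&-5\\0&-1&-1\end{bmatrix},\qquad
A^\varepsilon=A_0+\varepsilon I,
\]
which has the activator-repressor-diffuser sign pattern of \cite{Hori}.
The poles of the internal circuit of $A_0$ have real part $-1/2$. The
root locus of $A_0$ is given by
\[
s^3+(\lambda+2)s^2+(\lambda+10)s+14\lambda+19=0,
\]
and the Hurwitz determinant of this cubic is $(\lambda-1)^2$. So the
locus lies in the open left half plane except at $\lambda_0=1$, where the
cubic equals $(s+3)(s^2+11)$. The Hurwitz determinant is minus the
product of the pairwise sums of the roots. Hence
\[
\Re s(\lambda)=-\tfrac1{40}(\lambda-1)^2+O(|\lambda-1|^3).
\]
Assumption~\ref{nom} therefore holds with $s_0=i\sqrt{11}$. For small
$\varepsilon>0$, the circuit $A^\varepsilon$ is finite mode Turing
unstable with growth rate $\varepsilon$.

The left and right eigenvectors at $\lambda_0$ give
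\[
\frac{\partial\sigma_A}{\partial a_{11}}=\frac35,\qquad
\frac{\partial\sigma_A}{\partial a_{22}}=\frac25,\qquad
\frac{\partial\sigma_A}{\partial a_{\rm diff}}=0 .
\]
For small $\varepsilon$ we obtain three different tolerances.

\begin{enumerate}
\item Let all three degradation rates vary arbitrarily within $\pm\delta$.
By Corollary~\ref{radius}, the robust instability radius is
$\varepsilon+O(\varepsilon^2)$.
\item Let all entries vary within $\pm\delta$, with spatial mean
$A^\varepsilon$. By (\ref{avg}), every arrangement is unstable if
$\delta\le c\varepsilon^{3/4}$ and $L\ge C/\varepsilon$. If only $a_{32}$
varies, then $g(s_0)=2+i\sqrt{11}$, whose square is not real. So for
$N=1$, Theorem~\ref{sharp}(a) shows that the exponent $3/4$ cannot be
lowered.
\item Let only the degradation rate of the diffuser vary within
$\pm\delta$. By (\ref{minmax}), every arrangement is unstable if
$\delta\le c\varepsilon^{1/2}$ and $L\ge C\varepsilon^{-1/2}$.
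\end{enumerate}

\section{Conclusion}\label{concl}We have extended the root locus analysis of single-diffuser networks to
linearized populations of non-identical cells on a box. With stable
internal circuits, robust stability is decided exactly by binary
mixtures. For weak heterogeneity and large boxes, a finite dominant mode
of the mean root locus persists under every arrangement, with a loss in
growth rate of order at most $\eta^{4/3}+1/L$.

Three questions remain open. We do not know the optimal exponent for
$N\ge2$. We do not know for which uncertainty sets the robust instability
radius is exactly equal to that of monocultures. Finally, our results do
not describe the nonlinear pattern selected by a heterogeneous
population.

\appendix

\subsection{Proof of Lemma~\ref{red}}

Let $P$ be the projection onto the modes with $\lambda_k\le\Lambda$, and
let $Q=I-P$. For $v$ in the range of $Q$,
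\[
\Re\langle T(s)v,v\rangle\ge\tfrac\mu2\|\nabla v\|^2-\eta\|v\|_{H^1}^2
\ge c\|v\|_{H^1}^2 .
\]
So $QTQ$ is invertible, with a uniformly bounded inverse from $(H^1)'$ to
$H^1$. The Schur complement of this block is $M_0+E$, where
\[
E=PVP-PVQ\,(QTQ)^{-1}QVP .
\]
The $L^2$ and $H^1$ norms are equivalent on the range of $P$, so both
bounds follow from Definition~\ref{het}.

This elimination and that of the internal species are equivalences by
invertible holomorphic factors. Such equivalences preserve algebraic
multiplicities. For a matrix function, the multiplicity is the order of
the zero of the determinant \cite[Ch.~XI]{GGK}.\hfill$\Box$

\subsection{Proof of Lemma~\ref{det}}

Since $\|M_0^{-1}\|\le1/\rho$, the matrix $M_0+E$ is invertible when
$\rho>C\eta$. An eigenvalue in $\bD_1$ therefore has $\rho\le C\eta$. It
lies within $C\eta$ of the locus, so $\Re s\le\sigma_p+C\eta$.

Both $\log|\det(M_0+E)|$ and $\log|\det M_0|$ are subharmonic in $\bD$
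and at most $Cm$. Both are at least $-Cm$ at a fixed point of $\bD_1$
where $\rho\ge c$. The sub-mean value inequality, on a disc centered at
that point and lying between $\bD_1$ and $\bD$, gives
$\int_{\bD_1}|u|\le Cm\le C|\Omega|$.

Now let $\rho\ge C(\eta+1/L)$. Summing (\ref{weyl}) over intervals of
length $\rho$, and using $m\le C|\Omega|$ for the distant modes, gives
\[
\|M_0^{-1}\|_{\rm HS}^2\le C|\Omega|/\rho,\qquad
\|M_0^{-1}\|_{\rm tr}\le C|\Omega|/\sqrt\rho .
\]
The matrix $X=EM_0^{-1}$ has norm at most $1/2$, and
$|\tr X^r|\le\|X\|_{\rm HS}^2\|X\|^{r-2}$ for $r\ge2$. Expanding
$u=\Re\tr\log(I+X)$ and using Lemma~\ref{red}, we obtain
\begin{equation}
|u|\le\Big|\sum_{\lambda_k\le\Lambda}\frac{V_{kk}}{\lambda_k+Y_p(s)}\Big|
+\frac{C|\Omega|\eta^2}\rho .\label{first}
\end{equation}

It remains to bound the first-order term. We have
\[
\phi_k^2=|\Omega|^{-1}\prod_{\nu:\,k_\nu\ne0}
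\big(1+\cos(2\pi k_\nu\xi_\nu/L_\nu)\big).
\]
Put $c_j=|\Omega|^{-1}\int V\prod_\nu\cos(2\pi j_\nu\xi_\nu/L_\nu)$. Since
$V$ has zero mean, $V_{kk}$ is the sum of $c_j$ over the \emph{nonzero}
indices $j$ obtained from $k$ by replacing some entries by zero.

Let $P'$ be the projection onto the modes with $\lambda_k\le4\Lambda$.
Definition~\ref{het} with $v=1$ and $w=P'V$ gives
$\|P'V\|_{L^2}\le C\eta|\Omega|^{1/2}$. By Bessel's inequality, the sum of
$|c_j|^2$ over the indices that occur is at most $C\eta^2$. A nonzero $j$
fixes at least one entry of $k$, so it arises from at most $C|\Omega|/L$
indices $k$. Hence
\[
\sum_{\lambda_k\le\Lambda}|V_{kk}|^2\le C\eta^2|\Omega|/L .
\]
By the Cauchy--Schwarz inequality, the first term of (\ref{first}) is at
most
\[
C|\Omega|\,\eta/\sqrt{L\rho}\le C|\Omega|(\eta^2/\rho+1/L).
\]
This proves (\ref{ubound}).\hfill$\Box$

\subsection{Proof of Theorem~\ref{sharp}}

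Let $k_0=\sqrt{\lambda_0/\mu}$. By Theorem~\ref{two},
Assumption~\ref{nom} and conjugation symmetry, it suffices to consider
eigenvalues in a small fixed disc around $s_0$. In this disc the nominal
locus satisfies
\begin{equation}
\Re s\le\sigma_0-c|s-s_0|^2.\label{curv}
\end{equation}

\emph{(a) The arrangement.} Put $\ell=|\log\delta|$ and
$R=\delta^{2/3}\ell$. Choose a power of two $J\asymp\delta^{-2/3}/\ell$,
and put $\tau=R/J$. For a sign $\varsigma$ to be fixed at the end, let
$q_1,\dots,q_J$ be consecutive multiples of $\tau$ with
\[
R\le\varsigma(q_j-2k_0)\le3R .
\]
The Rudin--Shapiro signs $\epsilon_j=\pm1$ satisfy
$|\sum_{j=1}^J\epsilon_je^{ij\theta}|\le\sqrt{2J}$ for all real $\theta$
\cite{Rudin}. Set
\[
W(\xi)=\frac\delta{\sqrt{2J}}\sum_{j=1}^J\epsilon_j\cos(q_j\xi),
\]
and let $L$ be any multiple of $\pi/\tau$. Then $|W|\le\delta$ and $W$ has
zero mean.

\emph{Reduction to two modes.} Let $s$ be an eigenvalue. Extend its
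eigenfunction evenly and expand it in exponentials $e^{i\kappa\xi}$. On
some coset $\kappa\in\kappa_1+\tau\mathbb Z$, the matrix
\[
\operatorname{diag}(d_\kappa)+g(s)\hat W,\qquad
d_\kappa=\mu\kappa^2+Y_0(s),
\]
has a kernel. Here $\hat W$ is real and symmetric. Its entry
$\hat W_{\kappa\kappa'}$ has modulus $\delta/\sqrt{8J}$ if
$|\kappa-\kappa'|$ is one of the $q_j$, and is zero otherwise.

Call $\kappa$ \emph{resonant} if $|d_\kappa|\le c_0\tau$. For small $c_0$
there is at most one resonant index of each sign. The sum of
$|d_\kappa|^{-1}$ over the other indices is at most $C\ell/\tau$. On those
indices, therefore,
\[
\big\||d|^{-1/2}\hat W|d|^{-1/2}\big\|_{\rm HS}
\le\frac{C\delta\ell}{\sqrt J\,\tau}\le C\ell^{-1/2}.
\]
So the nonresonant block is inverted by a Neumann series. It follows that
resonant indices exist and that the Schur complement on them is singular.
Its entries are
\begin{multline}
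d_\kappa\,1_{\kappa=\kappa'}+g\hat W_{\kappa\kappa'}
-g^2\sum_{\kappa''}
\frac{\hat W_{\kappa\kappa''}\hat W_{\kappa''\kappa'}}{d_{\kappa''}}\\
+O\big(\ell^{-1/2}\sqrt{z_\kappa z_{\kappa'}}\big),\label{schur}
\end{multline}
where $\kappa''$ runs over the nonresonant indices and
\[
z_\kappa=\sum_{\kappa''}\frac{\hat W_{\kappa\kappa''}^2}{|d_{\kappa''}|}
\le\frac{C\delta^2\ell}{J\tau}=C\delta^{4/3}.
\]
Hence some resonant index satisfies
\[
|d_\kappa|\le C\big(\delta J^{-1/2}+\delta^{4/3}\big)=o(R^2).
\]
Thus $s$ lies within $o(R^2)$ of the nominal locus. If
$|s-s_0|\ge c_1R$, then (\ref{curv}) gives $\Re s\le\sigma_0-cR^2$, which
is stronger than the claim.

\emph{Eigenvalues near the peak.} Let $|s-s_0|\le c_1R$, with $c_1$ so
small that resonant indices satisfy $\big||\kappa|-k_0\big|\le R/4$. The
distance between two resonant indices is then within $R/2$ of $2k_0$. It
is therefore neither one of the $q_j$ nor of the form $\pm q_j\pm q_{j'}$.
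So the explicit off-diagonal terms of (\ref{schur}) vanish.

Let $\kappa>0$ be resonant, the other sign being symmetric. Then
$|d_{\kappa+q_j}|\asymp1$, and
\[
d_{\kappa-q_j}=\mu q_j(q_j-2\kappa)+O(\tau),\qquad
\varsigma(q_j-2\kappa)\asymp R .
\]
Since $\tau=o(R)$, we get $z_\kappa\le C\delta^2/R$. The diagonal sum in
(\ref{schur}) equals $\varsigma(t_\kappa+o(1))\delta^2/R$, with
$t_\kappa$ real and $t_\kappa\asymp1$. The Schur complement is thus
diagonal up to $o(\delta^2/R)$. Since it is singular, one of its diagonal
entries is $o(\delta^2/R)$. Taking the imaginary part of that entry gives
\[
\Im Y_0(s)=\varsigma\big(t_\kappa\Im(g(s_0)^2)+o(1)\big)\delta^2/R .
\]
By (\ref{vert}), $Y_0'(s_0)=i\alpha$ with $\alpha$ real and nonzero. With
$\lambda=-\Re Y_0(s)$,
\[
\Re s=\Re s(\lambda)+\big(\alpha^{-1}+o(1)\big)\Im Y_0(s).
\]
Choose $\varsigma$ so that $\varsigma\Im(g(s_0)^2)/\alpha<0$. Then
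\[
\Re s\le\sigma_0-c\delta^2/R=\sigma_0-c\delta^{4/3}/\ell .
\]

\emph{(b)} A small change of $a_{\rm diff}$ only shifts the parameter
$\lambda$ along the locus, so $\sigma_A=\sigma_0$. Take
$W=\delta\cos(2k_0\xi)$, with $L$ a multiple of $\pi/k_0$. If $s$ is an
eigenvalue, then $-Y_0(s)$ belongs to the spectrum of the Mathieu
operator $-\mu\,d^2/d\xi^2-W$ on the line. That spectrum is real and has
a gap with endpoints $\lambda_0\pm\delta/2+O(\delta^2)$ \cite{Magnus}. So
$s$ lies on the nominal locus with $|s-s_0|\ge c\delta$, and (\ref{curv})
gives the claim.\hfill$\Box$

\subsection{Proof of Proposition~\ref{zero}}

Suppose the claim is false. Then there are $\delta\to0$ and eigenvalues
$s$ with $\Re s\ge\sigma_0-o(\delta)$. By Theorem~\ref{two},
$Y_0(s)=-\lambda+O(\delta)$ with $\lambda\ge0$. Hence $s\to s_0$, after
conjugation if necessary. Since $\Re Y_0'(s_0)>0$, we have
$\Re(s-s_0)\le-c\lambda+C\delta$. It follows that $\lambda=O(\delta)$, and
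that $\zeta=(s-s_0)/\delta$ is bounded.

Rescale space by $\sqrt\delta$ and normalize the eigenfunction by
$\|v\|_{L^2}=1$. Then
\[
\zeta v=\mu'\nabla^2v-\big(i\omega\cos\xi_1+o(1)\big)v,
\]
where $\mu'=\mu/Y_0'(s_0)$ has positive real part, $\omega$ is real and
nonzero, and the error is uniform in $\xi$. Testing with $\bar v$ and
taking real parts gives $\|\nabla v\|\to0$. Integration by parts then
gives
\[
\int\cos(r\xi_1)|v|^2\to0,\qquad r=1,2 .
\]
Testing the equation with $\bar v\cos\xi_1$ gives
\[
\zeta\int\cos\xi_1\,|v|^2+i\omega\int\cos^2\xi_1\,|v|^2\to0 .
\]
The left side tends to $i\omega/2$, which is a contradiction.\hfill$\Box$

\end{document}
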